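# An elementary proof of the prediction error bound for learning quantum models from data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Huang et al., *Power of data in quantum machine learning*, bounds how well a quantum model can be predicted from $N$ examples using a classical or quantum kernel. Its proof rests on uniform convergence and Talagrand's contraction lemma. In this work we derive the theorem from one telescoping sum and Markov's inequality. The learner makes a single pass over the data, and the ridge regression solution serves only as a reference point in the analysis. The proof is self-contained, allows unbounded kernels normalized on the training set, and covers all values of the regularization parameter at once.

## Introduction

A quantum process that is hard to simulate may still be easy to predict once examples of its behavior are available. Huang et al. [1] made this quantitative. Their Theorem 1 states that, given any kernel, one can learn from the training data a model whose prediction error is controlled by two quadratic forms in the observed labels. Their tests for quantum advantage are built on this bound, and it remains central to the study of quantum kernels [2].

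The proof in Ref. [1], like the later exposition in Ref. [3], follows the Rademacher complexity method [4, 5]. It quotes a uniform convergence theorem, which rests on McDiarmid's inequality and symmetrization. It then removes the loss function with Talagrand's contraction lemma and estimates the Rademacher complexity of a ball. Because the norm of the trained model depends on the data, it also takes a union bound over infinitely many balls. We know of no simpler published proof of the full statement.

Online learning offers another route. Littlestone [6] and Cesa-Bianchi, Conconi and Gentile [7] showed that the errors made during one pass over the data control the prediction error, with no need for uniform convergence. Multiplicative forms of this conversion appear in Ref. [8], and the martingale inequality behind them goes back to Freedman [9]. The update we use is the normalized least-mean-squares rule, a damped form of Kaczmarz's method [10]. Its potential argument comes from Cesa-Bianchi, Long and Warmuth [11] and, in essentially the form used here, from Crammer et al. [12].

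Closest to our work, Jun, Cutkosky and Orabona [13] combine an online-to-batch conversion with an identity of Zhdanov and Kalnishkan [14] to analyze clipped ridge regression on a random prefix of the data. Their bounds hold in expectation, assume a bounded kernel, and are stated in terms of population quantities.

In this work we show that the online route gives the whole of Theorem 1 of Ref. [1], which holds with high probability, depends on the observed sample, and assumes only a normalized trace. Our two lemmas are known in substance, and each is proved below in a few lines. Our contribution is to observe that the two quadratic forms of the theorem add up to exactly the quantity that bounds the online errors, and to handle a normalization that depends on the sample. The formal statement and its complete proof are in Appendix A.

## Results

### A. Setting and a motivating example

Inputs $x_1,\dots,x_N$ are drawn independently from a distribution $\mathcal D$. Their labels are $y_i=f(x_i)$, where
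$$
f(x)=\operatorname{Tr}\big(O^U\rho(x)\big),\qquad O^U=U^\dagger OU,\qquad \|O\|_\infty\le1 .
$$
A kernel $k(x,x')=\langle\phi(x),\phi(x')\rangle$ is given by a feature map $\phi$ into a real Hilbert space. Its Gram matrix $K_{ij}=k(x_i,x_j)$ is normalized so that $\operatorname{Tr}K=N$. All functions are assumed measurable, and the prediction error of a model $h$ is
$$
R(h)=\mathbb E_{x\sim\mathcal D}\,|h(x)-f(x)|.
$$

The idea is easiest to see for the quantum kernel on pure states, where $\phi(x)=\rho(x)$. Keep a guess $W_t$ for the observable, starting from $W_1=0$. On the $t$-th example, record the error $e_t=y_t-\operatorname{Tr}(W_t\rho(x_t))$ and set $W_{t+1}=W_t+e_t\rho(x_t)$. This projects $W_t$ orthogonally onto the observables that fit that example. If $W$ is any observable that fits all $N$ examples, Pythagoras' theorem gives
$$
\|W_{t+1}-W\|_F^2=\|W_t-W\|_F^2-e_t^2,\qquad\text{so}\qquad \sum_{t=1}^N e_t^2\le\|W\|_F^2 .
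$$

For invertible $K$, the smallest possible $\|W\|_F^2$ is the model complexity $s_K(N)=y^TK^{-1}y$ of Ref. [1]. The average of the $|e_t|$ is therefore at most $\sqrt{s_K(N)/N}$.

Each $e_t$ is already a test error, since $W_t$ was formed before $x_t$ was seen. Moreover, $W$ appears only in a deterministic inequality, so we may choose it after seeing all the data at no statistical cost.

### B. The general prediction error bound

For a general kernel we damp the update, clip each intermediate model to $[-1,1]$, and output the average $h$ of these models. In place of $W$ we use the ridge regression solution with parameter $\lambda$. Its squared residual and squared norm add up to
$$
S_\lambda=\lambda^2\,y^T(K+\lambda I)^{-2}y+y^T(K+\lambda I)^{-1}K(K+\lambda I)^{-1}y. \tag{1}
$$
These are the two quadratic forms of Ref. [1]. When the normalized kernel is fixed in advance, we find that with probability at least $1-\delta$,
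$$
R(h)\le\sqrt{\frac{8S_\lambda}{N}}+\frac{4\log(1/\delta)}{N}\qquad\text{for all }\lambda\ge0. \tag{2}
$$
This case includes the Gaussian kernel, the quantum kernel on pure states, and the Gaussian projected quantum kernel. When the normalizing factor is computed from the sample, the same bound holds with $12$ in place of $8$ and $\log(N^2/\delta)$ in place of $\log(1/\delta)$. In both cases the bound of Ref. [1] follows.

## Discussion

The proof never takes the supremum of an empirical process, so symmetrization, bounded differences, contraction and the union bound over norms all drop out. The learner needs no choice of $\lambda$ and inverts no matrix. The estimates of $s_K(N)$ in Ref. [1], by effective dimension and by geometric difference, are deterministic and combine with the bound as before.

Theorem 1 of Ref. [1] asserts that a model with the stated error can be learned, and the two proofs exhibit different models. The original proof uses clipped ridge regression on the full sample, so it also gives a guarantee for that particular estimator. We make no claim about that estimator here. If a model of the same form is wanted, namely a single clipped linear function of $\phi(x)$, Appendix B supplies one with the same bound.

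## Appendix A: Proof of the general prediction error bound

**Theorem 1** (Theorem 1 of Ref. [1], with explicit constants). *Let $O$ be an observable with $\|O\|_\infty\le1$, let $U$ be a unitary, and let $x\mapsto\rho(x)$ be an encoding into quantum states. Let $x_1,\dots,x_N$ be independent samples from any distribution, with labels $y_i=f(x_i)=\operatorname{Tr}(O^U\rho(x_i))$. Let $k$ be a kernel, rescaled so that $\operatorname{Tr}K=N$, and define*
$$
\begin{aligned}
A_{\rm tra}&=\lambda^2\sum_{i,j}\big((K+\lambda I)^{-2}\big)_{ij}\,\rho(x_i)\otimes\rho(x_j),\\
A_{\rm gen}&=\sum_{i,j}\big((K+\lambda I)^{-1}K(K+\lambda I)^{-1}\big)_{ij}\,\rho(x_i)\otimes\rho(x_j).
\end{aligned}
$$
*With $\mathcal O(N^2)$ kernel evaluations and arithmetic operations, one can learn a model $h$ with the following property. For every $\delta\in(0,1)$, with probability at least $1-\delta$, for all $\lambda\ge0$,*
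$$
\mathbb E_x|h(x)-f(x)|\le
\sqrt{\frac{12\operatorname{Tr}(A_{\rm tra}\,O^U\!\otimes O^U)}{N}}
+\sqrt{\frac{12\operatorname{Tr}(A_{\rm gen}\,O^U\!\otimes O^U)}{N}}
+13\sqrt{\frac{\log(2/\delta)}{N}} .
$$

Ref. [1] writes $\log(1/\delta)$ inside $\mathcal O(\cdot)$ for what is $\log(4/\delta)$ in its explicit estimate, so the confidence terms agree. If $K$ is singular, $\lambda=0$ is read as the limit $\lambda\downarrow0$. It suffices to treat all $\lambda>0$ simultaneously, since the bound then passes to this limit.

Because $\operatorname{Tr}[(\rho(x_i)\otimes\rho(x_j))(O^U\otimes O^U)]=y_iy_j$, the two traces in the theorem are the two terms of $S_\lambda$ in Eq. (1). From here on, the only property of $f$ that we use is $|f|\le1$.

### 1. Definition and training of the model

Given a damping parameter $a>0$, start from $w_1=0$. For $t=1,\dots,N$, set
$$
e_t=y_t-\langle w_t,\phi(x_t)\rangle,\qquad
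c_t=\frac{e_t}{a+K_{tt}},\qquad
w_{t+1}=w_t+c_t\,\phi(x_t). \tag{A1}
$$
The learned model is
$$
h=\frac1N\sum_{t=1}^N h_t,\qquad h_t(x)=\min\big(1,\max(-1,\langle w_t,\phi(x)\rangle)\big).
$$
Since $\langle w_t,\phi(x)\rangle=\sum_{s<t}c_s\,k(x_s,x)$, training takes $\mathcal O(N^2)$ kernel evaluations and operations, and each prediction takes $\mathcal O(N)$.

### 2. Online error

The first lemma is deterministic, so the vector $w$ in it may depend on the whole sample.

**Lemma 1** (cf. Refs. [11, 12]). *For any vector $w$, with residuals $r_t=y_t-\langle w,\phi(x_t)\rangle$,*
$$
\sum_{t=1}^N\frac{e_t^2}{a+K_{tt}}\le\|w\|^2+\frac1a\sum_{t=1}^N r_t^2 .
$$

*Proof.* We have $\langle w-w_t,\phi(x_t)\rangle=e_t-r_t$ and $c_tK_{tt}=e_t-ac_t$. Hence
$$
\begin{aligned}
\|w-w_t\|^2-\|w-w_{t+1}\|^2
&=2c_t(e_t-r_t)-c_t^2K_{tt}\\
&=c_te_t+\frac{(ac_t-r_t)^2-r_t^2}{a}
\;\ge\;\frac{e_t^2}{a+K_{tt}}-\frac{r_t^2}{a}.
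\end{aligned}
$$
Summed over $t$, the left side telescopes to at most $\|w\|^2$. ∎

Take $w=\sum_i\alpha_i\phi(x_i)$ with $\alpha=(K+\lambda I)^{-1}y$. Then $\|w\|^2=\alpha^TK\alpha$ and $r=y-K\alpha=\lambda\alpha$, so $\|w\|^2+\sum_t r_t^2=S_\lambda$. The normalization gives $\sum_t(a+K_{tt})=(a+1)N$. For $a\ge1$, Lemma 1 and the Cauchy–Schwarz inequality therefore yield
$$
\sum_{t=1}^N|e_t|\le\sqrt{(a+1)\,N S_\lambda}\qquad\text{for all }\lambda>0. \tag{A2}
$$

### 3. Prediction error

**Lemma 2** (cf. Refs. [8, 9]). *Let $\ell_t\in[0,2]$ be a function of $x_1,\dots,x_t$, and let $\mu_t=\mathbb E[\ell_t\mid x_1,\dots,x_{t-1}]$. With probability at least $1-\delta$,*
$$
\sum_{t=1}^N\mu_t\le2\sum_{t=1}^N\ell_t+4\log(1/\delta).
$$

*Proof.* By convexity, $e^{-u}\le1-u/2$ on $[0,1]$. Thus
$$
\mathbb E[e^{-\ell_t/2}\mid x_1,\dots,x_{t-1}]\le1-\mu_t/4\le e^{-\mu_t/4}.
$$
Integrating out $x_N,\dots,x_1$ in turn gives $\mathbb E\exp\big(\sum_t(\mu_t/4-\ell_t/2)\big)\le1$. By Markov's inequality, the exponent exceeds $\log(1/\delta)$ with probability at most $\delta$. ∎

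Apply this to $\ell_t=|h_t(x_t)-y_t|$. Since $y_t\in[-1,1]$, clipping ensures $\ell_t\le\min(2,|e_t|)$. Provided that each $h_t$ depends only on $x_1,\dots,x_{t-1}$, we have $\mu_t=R(h_t)$. By the triangle inequality and Lemma 2, with probability at least $1-\delta$,
$$
N\,R(h)\le\sum_{t=1}^N R(h_t)\le2\sum_{t=1}^N|e_t|+4\log(1/\delta). \tag{A3}
$$

If the normalized kernel is fixed in advance, take $a=1$. The proviso then holds, and Eqs. (A2) and (A3) give Eq. (2).

### 4. Rescaling by the sample

The proof in Ref. [1] treats the rescaled feature map as fixed. In general, however, $k$ is a fixed kernel $k_0$ multiplied by $N/\sum_ik_0(x_i,x_i)$, and this factor depends on the whole sample. To cover this case, we describe the scale, up to a factor of two, by one example and one integer, in the spirit of sample compression [15].

For $p,q\in\{1,\dots,N\}$, let *run $(p,q)$* be the procedure (A1) with the $p$-th example moved to the front and with
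$$
a=\frac qN\,k(x_p,x_p).
$$
If this number is zero, let the run keep $w_t=0$ throughout.

Multiplying $k$ and $a$ by the same positive number changes none of the $e_t$ or $h_t$, so each run can be computed from $k_0$ instead of $k$. Its damping parameter is then determined by its first example, and $h_1=0$. Thus each $h_t$ depends only on the first $t-1$ examples of the run. For fixed $p$, the reordered examples are still independent samples from $\mathcal D$, so Eq. (A3) applies to each run. By a union bound, with probability at least $1-\delta$ it holds for all $N^2$ runs with $\log(N^2/\delta)$ in place of $\log(1/\delta)$.

The learner performs only one run. It chooses $p$ to maximize $K_{pp}$ and sets $q=\lceil N/K_{pp}\rceil$. Since $\operatorname{Tr}K=N$, we have $1\le K_{pp}\le N$, and hence $1\le q\le N$ and $1\le a\le2$. Reordering the examples does not change $S_\lambda$, so Eq. (A2) gives
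$$
R(h)\le\sqrt{\frac{12S_\lambda}{N}}+\frac{8\log N}{N}+\frac{4\log(1/\delta)}{N}\qquad\text{for all }\lambda>0. \tag{A4}
$$

It remains to put this in the stated form. The first term splits into the two terms of the theorem by $\sqrt{u+v}\le\sqrt u+\sqrt v$. The second is at most $8/\sqrt N$. Since $R(h)\le2$, the third may be replaced by its minimum with $2$, which is at most $\sqrt{8\log(1/\delta)/N}$. Finally, $8/\sqrt{\log2}+\sqrt8<13$. This proves Theorem 1. ∎

## Appendix B: A model with a single weight vector

This appendix is not needed for Theorem 1. It shows that the average $h$ can be replaced by one of the models $h_t$, chosen by validation as in Ref. [6].

Let $N\ge2$ and $m=\lfloor N/2\rfloor$. In any run, write $z_1,\dots,z_N$ for the inputs in the order used, and let $\hat t\le m$ minimize
$$
V_t=\sum_{s=m+1}^{2m}|h_t(z_s)-f(z_s)|.
$$

**Proposition 1.** *For the run chosen in Appendix A.4, with probability at least $1-\delta$, for all $\lambda\ge0$,*
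$$
R(h_{\hat t})\le24\sqrt{\frac{3S_\lambda}{N}}+\frac{72\log(2N^3/\delta)}{N}.
$$
*In particular, $h_{\hat t}$ satisfies the bound of Theorem 1 with larger absolute constants.*

*Proof.* Let $L=\log(2N^3/\delta)$ and fix a run. Conditioning on $z_1,\dots,z_m$ fixes $h_1,\dots,h_m$, together with an index $t^*\le m$ that minimizes $R(h_t)$ among them. Each of the following $m+2$ inequalities fails with probability at most $e^{-L}$.

- For each $t\le m$, we have $mR(h_t)\le2V_t+4L$. This is Lemma 2, applied conditionally.
- We have $V_{t^*}\le2mR(h_{t^*})+2L$. Indeed, $e^u\le1+2u$ on $[0,1]$ gives $\mathbb E[e^{V_{t^*}/2}\mid z_1,\dots,z_m]\le e^{mR(h_{t^*})}$, and Markov's inequality applies.
- We have $\sum_{t=1}^NR(h_t)\le2\sum_{t=1}^N|e_t|+4L$. This is Eq. (A3).

Since $(m+2)N^2\le2N^3$, with probability at least $1-\delta$ they all hold in every run. Using $V_{\hat t}\le V_{t^*}$ and $mR(h_{t^*})\le\sum_{t=1}^NR(h_t)$, we obtain
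$$
mR(h_{\hat t})\le2V_{t^*}+4L\le4mR(h_{t^*})+8L\le8\sum_{t=1}^N|e_t|+24L .
$$
For the chosen run, Eq. (A2) bounds the last sum by $\sqrt{3NS_\lambda}$. Dividing by $m\ge N/3$ proves the inequality. The final assertion follows from the same estimates as those after Eq. (A4). ∎
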